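# A SHORT PROOF OF THE CHARACTERIZATION OF STRONG QUADRATIC GROWTH IN BOX-CONSTRAINED PARABOLIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of a semilinear parabolic equation with box constraints on the control and twice continuously differentiable data. Bayen and Silva showed that quadratic growth in the strong sense is equivalent to quadratic growth of the Hamiltonian together with coercivity of the second variation on the critical cone. We give a short proof of both implications. It uses one exact formula for the increment of the cost and two weak convergence lemmas. No decomposition of the perturbation is needed, and Pontryagin's principle is derived rather than quoted. For finitely many integral constraints on the final state, the same argument gives a sufficient condition, posed on the linearized critical cone, that does not assume a Legendre form.

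**Key words.** optimal control, semilinear parabolic equations, strong local solutions, quadratic growth, second order conditions

**AMS subject classifications.** 49K20, 49J45, 35K58

## 1. Introduction

A control $\bar u$ is a *strong* local solution of an optimal control problem if it is optimal among the feasible controls whose states are uniformly close to its own. Such controls may be far from $\bar u$ in $L^\infty$. When the control enters the problem nonlinearly, the cost need not have a second order Taylor expansion in $L^2$, the norm in which its growth is measured. This is the main difficulty in the second order theory of strong solutions.

For semilinear parabolic equations with box constraints, Bayen and Silva [2, Theorem 3.5] characterized quadratic growth in the strong sense, with no convexity assumption on the Hamiltonian. Their proof, the only one we know at this level of generality, follows the elliptic theory of [1]; see [3, 4] for ordinary differential equations. It expands the state to second order and proves a decomposition theorem that separates the large and small values of a perturbation. It then compares the sizes of the two parts and projects the small part onto the critical cone by means of a pointwise error bound. For the converse, Pontryagin's principle and the second order necessary conditions are quoted. Other results on strong solutions of parabolic problems, such as [5, 7], concern equations in which the control appears linearly.

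The purpose of this article is to prove the full characterization without these steps. We write
$$J(u)-J(\bar u)=E(u)+R(u),$$
where $E$ is the integrated increment of the Hamiltonian with the state and the adjoint state frozen. Every term of $R$ contains the increment of the state as a factor. By compactness, $R$ therefore has a second order limit along any weakly convergent sequence of directions (Lemma 4.2). In the sufficiency proof we do not expand $E$. We regard it as a weighted squared $L^2$-norm of $u-\bar u$, with nonnegative weights that converge pointwise. Weak lower semicontinuity then shows both that the limit direction is critical and that $E$ has the required lower bound (Lemma 4.3). The necessary conditions follow by applying Lemma 4.2 to two explicit sequences.

The ideas behind this argument have a long history. Separating a Weierstrass excess term and passing to a weak limit of normalized variations is the indirect method of McShane [13] and Hestenes [9, 10]; see also [14]. Related contradiction arguments are used by Casas and Tröltzsch [6] and by Christof and Wachsmuth [8], under differentiability hypotheses that do not cover the present perturbations. Lemma 4.3 is an elementary lower bound for a second order epi-derivative of an integral functional, a subject studied in [12]. The needle and projected variations in the necessity proof are standard. Our contribution is to reduce the whole theorem of [2] to the two lemmas above.

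Since the limit direction does not depend on a multiplier, the proof also applies to finitely many integral constraints on the final state. It gives the sufficient conditions [2, Theorems 3.10 and 3.15], posed on the linearized critical cone, without the Legendre form hypothesis. Removing that hypothesis was proposed in [2, section 3.3]. Our section 3.3 explains the choice of cone.

Section 2 collects the standard facts that we use, and section 3 states the results. The exact formula and the two lemmas are proved in section 4, and the theorems in section 5.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded open set with Lipschitz boundary, let $T>0$, and put $Q=]0,T[\times\Omega$. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$ or $L^s(\Omega)$, and we omit $dt\,dx$ and $dx$ in integrals. All parabolic equations carry the homogeneous Dirichlet condition and are understood weakly in
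$$W:=L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))\subset C([0,T];L^2(\Omega)).$$
By this inclusion, $\|z(T)\|_\infty\le\|z\|_\infty$ for $z\in W$.

**Lemma 2.1.** *For $c\in L^\infty(Q)$, $f\in L^2(Q)$ and $z_0\in L^2(\Omega)$, the problem*
$$\partial_tz-\Delta z+cz=f,\qquad z(0)=z_0,$$
*has a unique solution $z\in W$. With $C$ depending only on $\Omega$, $T$ and a bound for $\|c\|_\infty$:*

(i) $\max_t\|z(t)\|_2\le C(\|f\|_2+\|z_0\|_2)$;

(ii) $\|z\|_\infty\le C(\|f\|_{d+2}+\|z_0\|_\infty)$;

(iii) *for fixed $c$ and $z_0=0$, the map $f\mapsto z$ is compact from $L^2(Q)$ to $C([0,T];L^2(\Omega))$.*

These facts are classical; see [11, Chapter III]. Assertion (iii) follows from the energy bound for $z$ in $L^\infty(0,T;H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega))$ and the Arzelà–Ascoli theorem.

We say that $m_k\to m$ *boundedly* if $(m_k)$ is bounded in $L^\infty$ and converges to $m$ almost everywhere (a.e.).

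**Lemma 2.2.** *On $Q$ or on $\Omega$, let $m_k\to m$ boundedly, $f_k\rightharpoonup f$ weakly in $L^2$, and $g_k\to g$ strongly in $L^2$. Then $\int m_kf_kg_k\to\int mfg$. In particular, $m_kf_k\rightharpoonup mf$ in $L^2$.*

*Proof.* By dominated convergence, $m_kg_k=m_k(g_k-g)+m_kg\to mg$ strongly in $L^2$. ∎

## 3. Optimal control problems and main results

Let $a,b\in L^\infty(Q)$ with $a<b$ a.e., and let
$$\mathcal K_0:=\{u\in L^\infty(Q)\,;\ a\le u\le b\text{ a.e.}\}.$$
The state $y[u]$ and the cost $J(u)$ are defined by
$$\partial_ty-\Delta y+\varphi(t,x,y,u)=0,\qquad y(0)=y_0,\tag{3.1}$$
$$J(u):=\int_Q\ell(t,x,y[u],u)+\int_\Omega\Phi(x,y[u](T)).$$
We usually suppress the arguments $(t,x)$. Our assumptions are the following.

**(H1)** The functions $\varphi,\ell,\Phi$ are measurable in $(t,x)$ and of class $C^2$ in the remaining variables. Their first and second derivatives in those variables are bounded for bounded $(y,u)$, uniformly in $(t,x)$. The functions $\ell(\cdot,0,0)$ and $\Phi(\cdot,0)$ are integrable.

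**(H2)** We have $y_0\in L^\infty(\Omega)$, and for every $M>0$ there is $c>0$ such that $y\,\varphi(t,x,y,u)\ge-c(1+y^2)$ for all $y\in\mathbb R$ and $|u|\le M$.

This covers the setting of [2], where the boundary and $y_0$ are smoother and the second derivatives are locally Lipschitz. We read the one-sided condition [2, (H1)(ii)] in the usual way, as a bound on $y\varphi$. The same bound on $\varphi$ alone would allow the state to blow up.

Assumption (H2) serves only to ensure that (3.1) has a unique solution in $W\cap L^\infty(Q)$ and that
$$\sup_{u\in\mathcal K_0}\|y[u]\|_\infty<\infty.\tag{3.2}$$
To recall why, note that $\varphi(\cdot,0,0)$ is bounded, by (H1) and by (H2) at $y=\pm1$. Truncate $\varphi$ for large $|y|$, solve the resulting globally Lipschitz equation, and compare with the barriers $\pm(1+\|y_0\|_\infty)e^{2ct}$.

Now let $\Phi_E$ and $\Phi_I$ take values in $\mathbb R^{n_E}$ and $\mathbb R^{n_I}$, with components satisfying the same assumptions as $\Phi$. Put
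$$G_E(u):=\int_\Omega\Phi_E(x,y[u](T)),\qquad G_I(u):=\int_\Omega\Phi_I(x,y[u](T)),$$
and $\mathcal K:=\{u\in\mathcal K_0\,;\ G_E(u)=0,\ G_I(u)\le0\}$. We study the problems
$$(CP_0)\quad\inf_{u\in\mathcal K_0}J(u),\qquad\qquad(CP_1)\quad\inf_{u\in\mathcal K}J(u).$$

**Definition 3.1.** For either problem, a feasible control $\bar u$ has *quadratic growth in the strong sense* if there are $\alpha,\varepsilon>0$ such that
$$J(u)\ge J(\bar u)+\frac\alpha2\|u-\bar u\|_2^2\tag{3.3}$$
for all feasible $u$ with $\|y[u]-y[\bar u]\|_\infty\le\varepsilon$. It has *quadratic growth in the $L^s$ sense* if the same holds with the last condition replaced by $\|u-\bar u\|_s\le\varepsilon$.

### 3.1. Main result for problem $(CP_0)$

Fix $\bar u\in\mathcal K_0$ and set $\bar y:=y[\bar u]$. A bar over a function denotes evaluation at $(\bar y,\bar u)$, or at $\bar y(T)$ for terminal functions. The adjoint state $\bar p\in W$ solves
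$$-\partial_t\bar p-\Delta\bar p+\bar\varphi_y\bar p=\bar\ell_y,\qquad\bar p(T)=\bar\Phi_y.\tag{3.4}$$
It is bounded, by Lemma 2.1(ii). We write the Hamiltonian at $\bar p$ as
$$H(y,u):=\ell(y,u)-\bar p\,\varphi(y,u).$$
For $v\in L^2(Q)$, let $\xi[v]$ solve
$$\partial_t\xi-\Delta\xi+\bar\varphi_y\xi=-\bar\varphi_uv,\qquad\xi(0)=0.$$
The second variation is
$$Q_2[\bar u](v):=\int_Q\bar H_{uu}v^2+B(v),$$
where
$$B(v):=\int_Q\big(\bar H_{yy}\xi[v]^2+2\bar H_{yu}\xi[v]v\big)+\int_\Omega\bar\Phi_{yy}\,\xi[v](T)^2.$$
The tangent and critical cones are
$$T_{\mathcal K_0}(\bar u):=\{v\in L^2(Q)\,;\ v\ge0\text{ a.e. on }\{\bar u=a\},\ v\le0\text{ a.e. on }\{\bar u=b\}\},$$
$$C_{\mathcal K_0}(\bar u):=\{v\in T_{\mathcal K_0}(\bar u)\,;\ \bar H_uv=0\text{ a.e.}\}.$$
For $\alpha\ge0$, consider the condition that, a.e. in $Q$,
$$H(\bar y,r)-\bar H\ge\frac\alpha2|r-\bar u|^2\qquad\text{for all }r\in[a,b].\tag{$P_\alpha$}$$
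Thus $(P_0)$ is Pontryagin's minimum condition. It implies that $\bar H_uv\ge0$ a.e. for every $v\in T_{\mathcal K_0}(\bar u)$. Under $(P_0)$, the critical cone can therefore also be defined by $\int_Q\bar H_uv=0$, as in [2].

**Theorem 3.2.** *Assume (H1)–(H2), and let $\bar u\in\mathcal K_0$ and $s\in[1,\infty[$. For problem $(CP_0)$, the following are equivalent.*

(i) *The control $\bar u$ has quadratic growth in the strong sense.*

(ii) *There is $\alpha>0$ such that $(P_\alpha)$ holds and $Q_2[\bar u](v)\ge\alpha\|v\|_2^2$ for all $v\in C_{\mathcal K_0}(\bar u)$.*

(iii) *Condition $(P_\alpha)$ holds for some $\alpha>0$, and $Q_2[\bar u](v)>0$ for all $v\in C_{\mathcal K_0}(\bar u)\setminus\{0\}$.*

(iv) *The control $\bar u$ has quadratic growth in the $L^s$ sense.*

The equivalence of (i) and (ii) is [2, Theorem 3.5], and that of (i) and (iv) is [2, Corollary 3.6].

### 3.2. Main result for problem $(CP_1)$

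Let $\bar u\in\mathcal K$ and $\lambda=(\lambda_E,\lambda_I)\in\mathbb R^{n_E}\times\mathbb R^{n_I}$. The Lagrangian
$$\mathcal L(\cdot,\lambda):=J+\lambda_E^\top G_E+\lambda_I^\top G_I$$
is the cost obtained by replacing $\Phi$ with $\Phi+\lambda_E^\top\Phi_E+\lambda_I^\top\Phi_I$. It thus has its own adjoint state, Hamiltonian, condition $(P_\alpha)$ and second variation, which we denote by $Q_2[\bar u,\lambda]$. The set $\Lambda_P(\bar u)$ of *Pontryagin multipliers* consists of those $\lambda$ for which $\lambda_I\ge0$, $\lambda_I^\top G_I(\bar u)=0$ and $(P_0)$ holds.

Set
$$DJ(\bar u)v:=\int_Q\big(\bar\ell_y\xi[v]+\bar\ell_uv\big)+\int_\Omega\bar\Phi_y\,\xi[v](T),$$
and define $DG_E(\bar u)$ and $DG_I(\bar u)$ in the same way. The *linearized critical cone* $C_{\mathcal K}(\bar u)$ is the set of $v\in T_{\mathcal K_0}(\bar u)$ such that
$$DJ(\bar u)v=0,\qquad DG_E(\bar u)v=0,\qquad DG_I^j(\bar u)v\le0\ \text{ whenever }G_I^j(\bar u)=0.\tag{3.5}$$

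**Theorem 3.3.** *Assume (H1)–(H2), let $\bar u\in\mathcal K$, and suppose that*

(i) *some $\bar\lambda\in\Lambda_P(\bar u)$ satisfies $(P_\alpha)$ with $\alpha>0$;*

(ii) *for every $v\in C_{\mathcal K}(\bar u)\setminus\{0\}$ there is $\lambda\in\Lambda_P(\bar u)$ with $Q_2[\bar u,\lambda](v)>0$.*

*Then $\bar u$ has quadratic growth in the strong sense for $(CP_1)$.*

In [2, Theorem 3.15], each $Q_2[\bar u,\lambda]$ is also required to be a Legendre form. In [2, Theorem 3.10], the Hamiltonian is quadratic and uniformly strongly convex in $u$. In that case every Lagrange multiplier satisfies $(P_\alpha)$ with some $\alpha>0$, so Theorem 3.3 applies.

### 3.3. A remark on the cone in the state constrained case

The critical cone for $(CP_1)$ is defined in [2] through tangents to feasible paths, but the sufficiency proof there checks the linearized conditions (3.5). The two cones agree under Robinson's constraint qualification [2, (3.25)]. Without a qualification condition, the cone defined by paths can be too small, as the following example shows. This issue does not affect $(CP_0)$.

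**Example 3.4.** Take $\Omega=]0,\pi[$, $y_0=0$, $a=-1$, $b=1$, $\varphi=-u$, $\ell=u^2$, $\Phi=-Ny^2$ and $\bar u=0$. Let $g\ge0$ be smooth, with bounded derivatives and zero set $Z=\{0\}\cup\{2^{-n}\,;\ n\ge1\}$. Impose the single equality constraint given by
$$\Phi_E(x,y)=\sin^3x\;g(y/\sin x).$$
Since $y[u](T)$ is continuous, this constraint means that $y[u](T)=\rho\sin x$ for some $\rho\in Z$.

Along a feasible path $\tau v+o(\tau)$, the ratio $\rho(\tau)/\tau$ converges as $\tau\downarrow0$, and the gaps in $Z$ force the limit to be zero. Hence $\xi[v](T)=0$. The multiplier $\lambda=0$ therefore satisfies $(P_2)$ and gives $Q_2[\bar u,0](v)=2\|v\|_2^2$ for all such $v$.

However, with $\kappa=(1-e^{-T})^{-1}$, the controls $\kappa2^{-n}\sin x$ are feasible for large $n$ and have cost $\frac\pi24^{-n}(\kappa^2T-N)$. For $N>\kappa^2T$, the control $\bar u$ is not a local solution.

## 4. An exact expansion and two limit lemmas

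Fix $\bar u\in\mathcal K_0$. For $u\in\mathcal K_0$, write $y=y[u]$, $\delta y=y-\bar y$ and $\delta u=u-\bar u$, and define
$$E(u):=\int_Q\big[H(\bar y,u)-\bar H\big],\qquad R(u):=J(u)-J(\bar u)-E(u).$$
We use the averaged derivatives that occur in Taylor's formula:
$$(\tilde\varphi_y,\tilde\varphi_u):=\int_0^1(\varphi_y,\varphi_u)(\bar y+\tau\delta y,\bar u+\tau\delta u)\,d\tau,\qquad\tilde H_{yu}:=\int_0^1H_{yu}(\bar y,\bar u+\tau\delta u)\,d\tau,$$
$$\tilde H_{yy}:=2\int_0^1(1-\tau)H_{yy}(\bar y+\tau\delta y,u)\,d\tau,\qquad\tilde\Phi_{yy}:=2\int_0^1(1-\tau)\Phi_{yy}\big(\bar y(T)+\tau\delta y(T)\big)\,d\tau.$$
By (H1) and (3.2), they are bounded uniformly in $u\in\mathcal K_0$. Below, $C$ denotes constants independent of $u$. Subtracting the two state equations gives
$$\partial_t\delta y-\Delta\delta y+\tilde\varphi_y\delta y=-\tilde\varphi_u\delta u,\qquad\delta y(0)=0.\tag{4.1}$$
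Lemma 2.1 then yields
$$\max_t\|\delta y(t)\|_2\le C\|\delta u\|_2,\qquad\|\delta y\|_\infty\le C\|\delta u\|_{d+2}.\tag{4.2}$$

**Proposition 4.1.** *For every $u\in\mathcal K_0$,*
$$2R(u)=\int_Q\big(\tilde H_{yy}\,\delta y^2+2\tilde H_{yu}\,\delta y\,\delta u\big)+\int_\Omega\tilde\Phi_{yy}\,\delta y(T)^2.\tag{4.3}$$
*In particular, $|R(u)|\le C\|\delta y\|_\infty$.*

*Proof.* Test (3.4) with $\delta y$, test the difference of the state equations with $\bar p$, and integrate by parts in time. This gives
$$\int_Q\big[\bar p\,(\varphi(y,u)-\bar\varphi)+\bar H_y\delta y\big]+\int_\Omega\bar\Phi_y\delta y(T)=0.$$
Subtracting this expression and $E(u)$ from $J(u)-J(\bar u)$, we obtain
$$R(u)=\int_Q\big[H(y,u)-H(\bar y,u)-\bar H_y\delta y\big]+\int_\Omega\big[\Phi(y(T))-\bar\Phi-\bar\Phi_y\delta y(T)\big].$$
The second integrand is $\frac12\tilde\Phi_{yy}\delta y(T)^2$. For the first, use
$$H(y,u)-H(\bar y,u)=H_y(\bar y,u)\delta y+\tfrac12\tilde H_{yy}\delta y^2,\qquad H_y(\bar y,u)-\bar H_y=\tilde H_{yu}\delta u.$$
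This proves (4.3). The bound follows because $\delta y$ and $\delta u$ are uniformly bounded. ∎

The two lemmas concern sequences of the form
$$u_k=\bar u+\sigma_kv_k\in\mathcal K_0,\qquad0<\sigma_k\to0,\qquad v_k\rightharpoonup v\ \text{ in }L^2(Q).\tag{4.4}$$

**Lemma 4.2.** *Under (4.4), the functions $\xi_k:=(y[u_k]-\bar y)/\sigma_k$ converge to $\xi[v]$ in $C([0,T];L^2(\Omega))$, and*
$$2R(u_k)/\sigma_k^2\to B(v).$$

*Proof.* It suffices to show that every subsequence has a further subsequence with these limits. By (4.2), $(\xi_k)$ is bounded in $C([0,T];L^2(\Omega))$. We may therefore assume that $(\xi_k)$ converges weakly in $L^2(Q)$, and that $u_k\to\bar u$, $y[u_k]\to\bar y$ and $y[u_k](T)\to\bar y(T)$ a.e. The averaged derivatives associated with $u_k$, marked by a superscript $k$, then converge boundedly to the corresponding barred derivatives.

By (4.1), $\xi_k(0)=0$ and
$$\partial_t\xi_k-\Delta\xi_k+\bar\varphi_y\xi_k=(\bar\varphi_y-\tilde\varphi_y^k)\xi_k-\tilde\varphi_u^kv_k.$$
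By Lemma 2.2, the right-hand side converges weakly in $L^2(Q)$ to $-\bar\varphi_uv$. Lemma 2.1(iii) gives the first assertion. By (4.3),
$$\frac{2R(u_k)}{\sigma_k^2}=\int_Q\big(\tilde H^k_{yy}\xi_k^2+2\tilde H^k_{yu}\xi_kv_k\big)+\int_\Omega\tilde\Phi^k_{yy}\xi_k(T)^2,$$
and Lemma 2.2 applies to each term. ∎

**Lemma 4.3.** *Assume $(P_0)$ and (4.4). If $\limsup_k2E(u_k)/\sigma_k^2\le L<\infty$, then*
$$v\in C_{\mathcal K_0}(\bar u)\qquad\text{and}\qquad\int_Q\bar H_{uu}v^2\le L.$$

*Proof.* The cone $T_{\mathcal K_0}(\bar u)$ is closed and convex and contains every $v_k$, so it contains $v$. Passing to a subsequence, assume that $u_k\to\bar u$ a.e. For almost every $(t,x)$, define $q$ on $[a,b]$ by
$$q(r):=\frac{2[H(\bar y,r)-\bar H]}{(r-\bar u)^2}\quad(r\ne\bar u),\qquad q(\bar u):=\begin{cases}\bar H_{uu}&\text{if }\bar H_u=0,\\+\infty&\text{if }\bar H_u\ne0.\end{cases}$$
As $r\to\bar u$ in $[a,b]\setminus\{\bar u\}$, condition $(P_0)$ and Taylor's formula give
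$$0\le q(r)=\frac{2\bar H_u}{r-\bar u}+\bar H_{uu}+o(1).$$
Hence $q$ takes values in $[0,\infty]$ and is continuous at $\bar u$. In particular, $q(u_k)\to q(\bar u)$ a.e.

For $N>0$, put $q_N:=\min\{q,N\}$. By Lemma 2.2, $q_N(u_k)^{1/2}v_k\rightharpoonup q_N(\bar u)^{1/2}v$. With the convention $\infty\cdot0=0$, weak lower semicontinuity of the norm gives
$$\int_Qq_N(\bar u)v^2\le\liminf_k\int_Qq(u_k)v_k^2=\liminf_k\frac{2E(u_k)}{\sigma_k^2}\le L.$$
Letting $N\to\infty$, we get $\int_Qq(\bar u)v^2\le L$ by monotone convergence. Thus $v=0$ a.e. on $\{\bar H_u\ne0\}$, and this integral equals $\int_Q\bar H_{uu}v^2$. ∎

## 5. Proofs of the main results

### 5.1. Proof of Theorem 3.2

Since $\mathcal K_0$ is bounded in $L^\infty(Q)$, all the $L^r$-norms with $1\le r<\infty$ induce the same topology on it. Hence (i) implies (iv), by (4.2). Clearly (ii) implies (iii). Two implications remain.

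**(iii) ⇒ (i).** Suppose that (i) fails. Then there are $u_k\in\mathcal K_0$ such that, with $\sigma_k:=\|u_k-\bar u\|_2$,
$$\|y[u_k]-\bar y\|_\infty\le\frac1k,\qquad J(u_k)-J(\bar u)<\frac{\sigma_k^2}{2k}.\tag{5.1}$$
In particular $\sigma_k>0$, and $(P_\alpha)$ gives
$$\alpha\le\frac{2E(u_k)}{\sigma_k^2}<\frac1k-\frac{2R(u_k)}{\sigma_k^2}.\tag{5.2}$$
By Proposition 4.1, $(\alpha-1/k)\sigma_k^2\le C/k$, so $\sigma_k\to0$. Along a subsequence, the unit vectors $v_k:=(u_k-\bar u)/\sigma_k$ converge weakly to some $v$. Lemma 4.2 and (5.2) yield
$$\alpha\le\limsup_k\frac{2E(u_k)}{\sigma_k^2}\le-B(v).$$
Since $B(0)=0$, we have $v\ne0$. Lemma 4.3 with $L=-B(v)$ shows that $v\in C_{\mathcal K_0}(\bar u)$ and $Q_2[\bar u](v)\le0$. This contradicts (iii).

**(iv) ⇒ (ii).** Let $\alpha$ be the constant in (3.3). Every sequence of the form (4.4) converges to $\bar u$ in $L^s(Q)$. For such a sequence, (3.3) and Lemma 4.2 give
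$$\alpha\|v_k\|_2^2\le\frac{2E(u_k)}{\sigma_k^2}+B(v)+o(1).\tag{5.3}$$

*Step 1: growth of the Hamiltonian.* Fix $u\in\mathcal K_0$ and $\beta<\alpha$. Suppose that
$$A:=\Big\{H(\bar y,u)-\bar H<\frac\beta2|u-\bar u|^2\Big\}$$
has positive measure, and choose measurable sets $A_k\subset A$ with $0<|A_k|\to0$. Set
$$u_k:=\bar u+\mathbb 1_{A_k}(u-\bar u),\qquad\sigma_k:=\|u_k-\bar u\|_2,\qquad v_k:=(u_k-\bar u)/\sigma_k.$$
Here $\sigma_k>0$ because $u\ne\bar u$ on $A$, and $\sigma_k\to0$. For every $f\in L^2(Q)$ we have $|\int_Qv_kf|\le\|\mathbb 1_{A_k}f\|_2\to0$, so (4.4) holds with $v=0$. Since $2E(u_k)\le\beta\sigma_k^2$, inequality (5.3) gives $\alpha\le\beta$, a contradiction. Thus $A$ is a null set.

Apply this to all rational $\beta<\alpha$ and all controls $u=a+\theta(b-a)$ with rational $\theta\in[0,1]$. By continuity of $H$ in the control, $(P_\alpha)$ holds outside the union of these countably many null sets.

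*Step 2: coercivity.* Let $v\in C_{\mathcal K_0}(\bar u)$. Let $u_k$ be the pointwise projection of $\bar u+v/k$ onto $[a,b]$, and set $\sigma_k:=1/k$ and $v_k:=k(u_k-\bar u)$. Then $|v_k|\le|v|$, and hence $\bar H_uv_k=0$. By the sign conditions on $v$, at almost every point $v_k=v$ for all large $k$. Therefore $v_k\to v$ in $L^2(Q)$.

By Taylor's formula, the functions $2k^2[H(\bar y,u_k)-\bar H]$ are bounded in absolute value by $Cv^2$ and converge a.e. to $\bar H_{uu}v^2$. Dominated convergence in (5.3) gives
$$\alpha\|v\|_2^2\le\int_Q\bar H_{uu}v^2+B(v)=Q_2[\bar u](v).\qquad∎$$

### 5.2. Proof of Theorem 3.3

Section 4 applies to each cost $\mathcal L(\cdot,\lambda)$. Write $E_\lambda$, $R_\lambda$ and $B_\lambda$ for the corresponding functionals. If the conclusion fails, there are $u_k\in\mathcal K$ satisfying (5.1). For every $\lambda\in\Lambda_P(\bar u)$, feasibility and complementarity give
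$$E_\lambda(u_k)+R_\lambda(u_k)\le J(u_k)-J(\bar u)<\frac{\sigma_k^2}{2k}.\tag{5.4}$$
For $\lambda=\bar\lambda$ this yields (5.2), with $E_{\bar\lambda}$ and $R_{\bar\lambda}$ in place of $E$ and $R$. As in section 5.1, a subsequence then satisfies (4.4) with $v\ne0$. Fix this subsequence.

For any $\lambda\in\Lambda_P(\bar u)$, Lemma 4.2 and (5.4) give $\limsup_k2E_\lambda(u_k)/\sigma_k^2\le-B_\lambda(v)$. By Lemma 4.3, $v\in T_{\mathcal K_0}(\bar u)$ and
$$Q_2[\bar u,\lambda](v)\le0\qquad\text{for all }\lambda\in\Lambda_P(\bar u).\tag{5.5}$$

It remains to check (3.5). For $F=J,G_E,G_I$, expand the integrands to first order. The remainders have integrals $O(\sigma_k^2)$ by (4.2), so the first assertion of Lemma 4.2 gives
$$\frac{F(u_k)-F(\bar u)}{\sigma_k}\to DF(\bar u)v.$$
The conditions on $G_E$ and $G_I$ now follow from $u_k\in\mathcal K$. Finally, $E_{\bar\lambda}(u_k)\ge0$ and $R_{\bar\lambda}(u_k)=O(\sigma_k^2)$, so (5.4) shows that $J(u_k)-J(\bar u)=O(\sigma_k^2)$. Hence $DJ(\bar u)v=0$. Thus $v\in C_{\mathcal K}(\bar u)\setminus\{0\}$, and (5.5) contradicts assumption (ii). ∎

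## References

[1] T. Bayen, J. F. Bonnans, and F. J. Silva, *Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations*, Trans. Amer. Math. Soc., 366 (2014), pp. 2063–2087.

[2] T. Bayen and F. J. Silva, *Second order analysis for strong solutions in the optimal control of parabolic equations*, SIAM J. Control Optim., 54 (2016), pp. 819–844.

[3] J. F. Bonnans, X. Dupuis, and L. Pfeiffer, *Second-order sufficient conditions for strong solutions to optimal control problems*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 704–724.

[4] J. F. Bonnans and N. P. Osmolovskiĭ, *Second-order analysis of optimal control problems with control and initial-final state constraints*, J. Convex Anal., 17 (2010), pp. 885–913.

[5] E. Casas and M. Mateos, *Critical cones for sufficient second order conditions in PDE constrained optimization*, SIAM J. Optim., 30 (2020), pp. 585–603.

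[6] E. Casas and F. Tröltzsch, *Second order analysis for optimal control problems: Improving results expected from abstract theory*, SIAM J. Optim., 22 (2012), pp. 261–279.

[7] E. Casas and F. Tröltzsch, *Second-order optimality conditions for weak and strong local solutions of parabolic optimal control problems*, Vietnam J. Math., 44 (2016), pp. 181–202.

[8] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[9] M. R. Hestenes, *An indirect sufficiency proof for the problem of Bolza in nonparametric form*, Trans. Amer. Math. Soc., 62 (1947), pp. 509–535.

[10] M. R. Hestenes, *Calculus of Variations and Optimal Control Theory*, Wiley, New York, 1966.

[11] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*, Transl. Math. Monogr. 23, AMS, Providence, RI, 1968.

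[12] A. B. Levy, *Second-order epi-derivatives of integral functionals*, Set-Valued Anal., 1 (1993), pp. 379–392.

[13] E. J. McShane, *Sufficient conditions for a weak relative minimum in the problem of Bolza*, Trans. Amer. Math. Soc., 52 (1942), pp. 344–379.

[14] E. H. Mookini, *Sufficient conditions for an optimal control problem in the calculus of variations*, Pacific J. Math., 17 (1966), no. 2.
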